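# Kindred: A Differentially-Private Cache That Finds a Near-Optimal Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially-private (DP) databases are often split into many small partitions that resemble one another. Answering many linear queries on one partition needs a number of records proportional to $\sqrt{\log N}$, where $N$ is the domain size. Existing caches try to share this cost by warm-starting one partition from another, but they guarantee no saving. We determine how much can be saved.

Our cache, *Kindred*, answers adaptively chosen linear queries on every partition and is told nothing about which partitions are alike. Its error on a partition is governed by how many other partitions lie within each distance of it in total variation. The domain-dependent part of this error is optimal up to polylogarithmic factors for large domains and workloads. This holds for every configuration of distances and every partition, even against offline mechanisms that know the distances. Given enough similar partitions, the number of records needed per partition falls from $\sqrt{\log N}$ to $\operatorname{poly}(\log\log N)$. We also prove that no warm start computed before the workload is known can provide this guarantee.

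## 1 Introduction

A health agency keeps one table of test records for each county and week. Its analysts ask many questions, each prompted by earlier answers, and want every answer broken down by table. The tables have few rows and many attributes, so a DP engine that treats them separately returns mostly noise. Yet they have much in common. This week resembles last week, this winter resembles last winter, and a rural county may resemble another one far away. Nobody knows the full pattern, and the pattern is itself private.

For one table the limits are known. Private multiplicative weights (PMW) [2, 3] answers $k$ linear queries on $n$ records with error about $\sqrt{\Gamma}$, where

$$\Gamma=\frac{\kappa\sqrt{d\ln(1/\delta)}}{\epsilon n},\qquad d\approx\ln N,\quad \kappa\approx\ln k .$$

This is optimal [4, 5].

For many tables, the Turbo cache of Kostopoulou et al. [1] copies a trained PMW histogram into each new partition. This helps in their experiments, but their convergence bound for a warm start is no better than for a cold one. We therefore ask: *how much privacy cost can similar partitions share, and can a cache obtain that saving without knowing which partitions are similar?*

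We answer both questions with *Kindred*. Suppose that each of $T$ partitions holds $n$ samples from an unknown distribution $p_j$. Define

$$B_i(r)=\#\{j:\|p_j-p_i\|_1<r\},\qquad E_i=\sup_{0<r\le1}\ \min\left\{r,\ \sqrt{\frac{r\,\Gamma}{B_i(r)}}\right\}.$$

Under one $(\epsilon,\delta)$-DP guarantee, Kindred answers $k$ online queries on every partition $i$ with error

$$\tilde O\left(E_i+\sqrt{\frac{\kappa}{n}}+\frac{\kappa\ln(1/\delta)}{\epsilon n}\right).\tag{1}$$

Here $\tilde O$ hides factors polylogarithmic in $n$ and $T$. Up to logarithms, the last two terms are the sampling error and the Laplace noise of a single query. The first term never exceeds $\sqrt\Gamma$ and can be as small as $\sqrt{\Gamma/T}$.

Bound (1) is for queries chosen independently of the samples. It follows from a theorem that assumes no sampling model, allows adaptive queries, and lets partitions arrive over time.

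We make three contributions.

1. **Private clustering under adaptive queries.** In a large domain, the distances between the $p_j$ cannot be estimated from the samples, even without privacy. Kindred groups partitions that no query has yet told apart. An analyst can keep breaking these groups, but we prove that each partition joins only $O(\log T)$ groups of each scale.
2. **Difference caching.** Each group learns only how it differs from a group at the next larger scale. The expensive part of learning is then spread over many records.
3. **Lower bounds.** We show that $E_i$ is necessary for every configuration of distances, and that the saving requires reading the other partitions after the queries arrive.

## 2 Background

**Threat model.** A trusted engine holds the database and runs the cache. An untrusted analyst picks each query after seeing all earlier outputs. Two databases are neighbors if one record of one partition is replaced. Partition sizes and arrival times are public.

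**Differential privacy.** A cache is $(\epsilon,\delta)$-DP if $\Pr_D[S]\le e^\epsilon\Pr_{D'}[S]+\delta$ for every analyst, all neighbors $D,D'$, and every set $S$ of transcripts.

**PMW.** PMW predicts each answer from a public histogram and checks the prediction with a noisy test. A failed check, or *miss*, triggers an update. Reaching accuracy $\alpha$ takes $O(d/\alpha^2)$ misses, and the privacy cost grows with the square root of that number.

## 3 Kindred Overview

### 3.1 Design Goals

- **(G1)** *Privacy* on every database.
- **(G2)** *Accuracy* of every released answer, whether or not the partitions are similar.
- **(G3)** *Convergence:* a partition with enough similar partitions is never refused an answer.
- **(G4)** *No configuration:* no distances, drift rate or period need be supplied.
- **(G5)** *Optimality* against mechanisms that are given this information.

### 3.2 Use Cases

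In a **partitioned static database**, all partitions are present from the start. In a **partitioned streaming database**, they arrive between queries. In both cases Kindred evaluates each query on every partition present. Averaging these answers serves any window of partitions, with error at most their average error.

### 3.3 Architecture

Kindred keeps a hierarchy of *nodes*. Level 0 has one node per partition. Level $\ell\ge1$ has *clusters*, each formed from at least $2^\ell$ partitions. A public root sits above the top level.

When a query arrives, each level first repairs its clusters. Answers then pass from the root down to level 0. A node predicts its own answer from those one level above, and verifies the prediction on its own records.

## 4 Detailed Design

### 4.1 Notation

The domain $\mathcal X$ has size $N$, and $d=\max\{2,\ln N\}$. There are $T\ge2$ partitions of $n$ records each. We write $D_j\in\mathbb R^{\mathcal X}$ for the normalized histogram of partition $j$, and $D_C$ for the average of $D_j$ over $j\in C$.

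A query is a function $q:\mathcal X\to[0,1]$, with $q(\mu)=\sum_xq(x)\mu(x)$ for any $\mu\in\mathbb R^{\mathcal X}$. In round $t\le k$, any new partitions arrive, and then query $q_t$ is asked.

Fix $\epsilon\in(0,1]$ and $\beta,\delta\in(0,1/2)$. Let $\kappa=c_0\ln(kTnd/(\beta\delta))$ for a large absolute constant $c_0$.

**Definition.** Partition $i$ is *$(\alpha,\lambda)$-familiar* if there are distinct partitions $j_0=i,j_1,\dots,j_{\lceil1/\lambda\rceil-1}$, each arriving no later than the one before it in this list, and vectors $\nu_u$ such that

$$\|\nu_u\|_1\le\lambda u\quad\text{and}\quad|q_t(D_{j_u}-D_i-\nu_u)|\le\alpha\qquad\text{for all }u,t .$$

Thus, as far as the asked queries can tell, the $u$-th partition in the list differs from $i$ by mass $\lambda u$. Every partition is $(0,1)$-familiar, and familiarity survives increasing $\alpha$ or $\lambda$. In a static database the arrival condition is vacuous. The list appears only in the analysis.

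One copy of Kindred takes $\alpha\in(0,1]$ and $\lambda\in[1/T,1]$, and sets

$$\tau=\lceil\log_2(2T)\rceil,\quad L=3\tau,\quad F=36\tau,\quad K=8LF,\quad r_\ell=4L\lambda2^\ell .$$

The top level $H$ is the largest $\ell\ge0$ with $r_\ell\le1$, or 0 if there is none. Hence $H\le\tau$ and $r_{H+1}>1$.

The data is accessed only through $\mathrm{Test}(f)$, which *fires* if $f(D)+\mathrm{Lap}(1/\kappa)>0$. Each test uses fresh noise, and its outcome is public.

### 4.2 Running Example

Suppose we knew that consecutive weeks differ by mass $\lambda$. The average of $s$ consecutive weeks would then be within $r=O(\lambda s)$ of the average of $2s$ weeks containing them. Learning a difference of norm $r$ takes $O(dr^2/\alpha^2)$ misses. Each miss is detected on $sn$ records, so the cost per record is proportional to

$$\frac{\sqrt{dr^2/\alpha^2}}{\alpha sn}=O\left(\frac{\lambda\sqrt d}{\alpha^2n}\right).$$

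At every scale $s$, this is $\lambda$ times the cost of PMW.

Without that knowledge, we must choose which partitions to average. Two samples from one diffuse distribution share no record, and neither do two samples from disjoint distributions. Any group we choose may be refuted by the next query, and each regrouping spends its members' privacy.

### 4.3 Private Clustering

**Distances.** At level $\ell$ in round $t$, define

$$\rho_t(u,v)=\min_{\nu\in\mathbb R^{\mathcal X}}\left\{\frac{\|\nu\|_1}{r_\ell}+\frac{\max_{t'\le t}|q_{t'}(D_u-D_v-\nu)|}{\alpha}\right\}.$$

This is the value of a linear program. It is a seminorm of $D_u-D_v$, so it satisfies the triangle inequality. It never decreases with $t$. Replacing a record of $u$ or $v$ changes it by at most $\sigma=1/(\alpha n)$.

**Generations.** Each level keeps its unclustered partitions in pools numbered $1,\dots,L$. A cluster formed from pool $g$ has *generation* $g$. We write $C^0$ for its founding members and $C$ for its current members. Nobody joins a cluster after it is formed.

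**Algorithm 1** (run in each round $t$ at each level $1\le\ell\le H$).

1. Put newly arrived partitions in pool 1.
2. *Evict.* For each cluster $C$ and each $u\in C$, let $f_u$ be the average of $\min\{\rho_t(u,v),K\}$ over $v\in C^0$.
   - Remove $u$ if $\mathrm{Test}(f_u-K/2+1)$ fires.
   - If afterwards $|C|<|C^0|/2$, dissolve $C$ and remove its other members.
   - A partition removed from generation $g$ enters pool $g+1$. If $g=L$, it leaves this level.
3. *Seed.* Visit each partition $u$ that is still in a pool. Let $h_u$ be the $2^\ell$-th smallest value of $\rho_t(u,v)$ over $v$ in that pool (including $u$), capped at 6. If the pool is too small, let $h_u=6$. If $\mathrm{Test}(5-h_u)$ fires, move $u$ into a new cluster $C$, set $b=0$, and run step 4 before continuing.
4. *Recruit.* Repeat the following phase.
   - Fix the *panel* $W=C$.
   - Scan the pool. Move $v$ into $C$ if $\mathrm{Test}\big(b+8-|W|^{-1}\sum_{w\in W}\rho_t(v,w)\big)$ fires. Break off the scan when $|C|=2|W|^2$.
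   - If $|C|<2|W|^2$, set $C^0=C$ and stop. Otherwise set $b\leftarrow2b+9$.

Comparing every recruit with the seed would charge the seed once per recruit. A panel member has only $1/|W|$ of that influence, so a panel can afford about $|W|^2$ recruits.

**Guarantees.** With high probability, clusters have diameter at most $K$ (Lemma 1), and no partition leaves a level (Lemma 2). For a familiar partition, $2L$ nearby clusters per level suffice for the whole workload (Lemma 3).

### 4.4 Difference Caching

The root, at level $H+1$, has $D_{\rm root}=0$ and always outputs 0. Set

$$A_\ell=(H+1-\ell)(2K+5)\alpha,\qquad R_\ell=3(K+1)r_\ell,$$
$$U_\ell=37dR_\ell^2/\alpha^2,\qquad M_\ell=6L\,(U_\ell+\ln(LT)).$$

**Learners.** A node $C$ at level $\ell$ keeps a weight and a vector $\theta_P\in\mathbb R^{\mathcal X}$ for each node $P$ at level $\ell+1$. They start at 1 and 0. The estimate $w_P$ of $D_C-D_P$ is the gradient of $\frac12\|\cdot\|_d^2$ at $\theta_P$.

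An *update* with sign $s$ and query $q$ adds $s\alpha q/(e^2d)$ to $\theta_P$. If then $\|\theta_P\|_d>R_\ell$, the vector is rescaled to norm $R_\ell$.

**Algorithm 2** (run after Algorithm 1, for $\ell=H,\dots,0$ and each node $C$ at level $\ell$).

The *parents* are the nodes at level $\ell+1$ that output a number $a_P$ in this round. If there are none, or if $C$ is retired, output $\bot$. Otherwise repeat:

1. Let $a$ be a weighted median of the predictions $a_P+q_t(w_P)$.
2. For $s=\pm1$, run $\mathrm{Test}\big([s(q_t(D_C)-a)-A_\ell]/\alpha+1\big)$. If neither test fires, output $a$ and stop.
3. Otherwise count a miss, and let $s$ be a sign that fired. For each parent with $s(a_P+q_t(w_P)-a)\le0$, halve its weight and update its learner with $(s,q_t)$. Multiply the other parents' weights by $3/2$.
4. If $C$ has had more than $M_\ell$ misses in total, retire it, output $\bot$ and stop.

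Retirement does not affect Algorithm 1. The analyst receives the outputs of level 0.

**Guarantees.** Suppose that, for a large absolute constant $c_1$,

$$\epsilon\ \ge\ c_1\tau^5\kappa\left(\frac{\ln(1/\delta)}{\alpha n}+\frac{\lambda\sqrt{d\ln(1/\delta)}}{\alpha^2n}\right).\tag{2}$$

**(G1)** Kindred is $(\epsilon,\delta)$-DP (Theorem 6). With probability $1-\beta$, **(G2)** every numerical answer has error $O(\tau^3\alpha)$, and **(G3)** no $(\alpha,\lambda)$-familiar partition ever receives $\bot$ (Theorem 8). **(G4)** Running $O(\log n)$ copies removes the need to choose $\alpha$ and $\lambda$ (Theorem 9). The running time is polynomial in $N,T,k,n$.

## 5 Analytical Evaluation

*Question 1: How much does similarity save?* The table lists the leading error term for sampled data, up to polylogarithmic factors (Theorem 10). The same algorithm achieves every row. The first four rows also hold in a stream, from the moment the partition arrives.

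| Structure, unknown to the cache | Error term |
|---|---|
| None | $\sqrt\Gamma$, as for PMW |
| $m$ partitions so far share this distribution | $\sqrt{\Gamma/m}$ |
| Drift $\Delta$ per step, with $1/\Delta$ steps of history | $\sqrt{\Delta\Gamma}$ |
| Seasons of unknown period, drift $\Delta$ per period, with $1/\Delta$ periods of history | $\sqrt{\Delta\Gamma}$ |
| A hidden square grid of side at least $1/\Delta$, adjacent cells within $\Delta$ | $(\Delta^2\Gamma)^{1/3}$ |

For example, once $\sqrt{d\ln(1/\delta)}/\epsilon$ partitions share a distribution, this term is no larger than each partition's sampling error.

*Question 2: Could a better-informed mechanism do better?* Take any distributions $p_1,\dots,p_T$ and any partition $i$. Consider a mechanism that sees the whole workload in advance and serves only $i$. It need only work on families whose pairwise distances are at most twice those of the $p_j$.

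For large domains and workloads, its error is still at least $E_i$ up to polylogarithmic factors (Theorem 12 and Corollary 13). Kindred's term $E_i$ at most doubles on those families, because their balls of radius $r$ contain the original balls of radius $r/2$. Thus unknown distances, online queries and serving all partitions together cost only polylogarithmic factors in this term (G5).

When the distances are unknown, the other two terms of (1) are also necessary up to logarithms (Proposition 14).

*Question 3: Would copying a trained histogram suffice?* Not on the strength of similar data alone. Suppose a cache knows the older partitions only through a DP summary made independently of the new workload. Its worst-case error is that of a cold start, even when all partitions have the same distribution (Proposition 15). This is consistent with Turbo's experiments, in which queries recur.

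*Question 4: Do answers to adaptive queries generalize?* Yes, once $n$ exceeds $\alpha^{-2}+\lambda\sqrt d\,\alpha^{-3}$ by a polylogarithmic factor (Corollary 11). For an isolated dataset, accuracy on both sample and population needs about $\sqrt d\ln k/\alpha^3$ records [5]. When $\lambda\le\alpha/\sqrt d$, our bound matches the non-adaptive sample size up to logarithms.

## 6 Discussion

These results are asymptotic, and we report no experiments. The powers of $\log T$ and the constants are large. Like PMW, Kindred stores vectors of length $N$. It also evaluates each query on partitions the analyst may not have asked about, and the privacy analysis includes this cost.

Our proofs need $\delta>0$ and equal partition sizes. In a stream, they need the list in the familiarity definition to run backward in time. Optimality is for worst-case workloads and for prior knowledge given as pairwise distances. Richer knowledge, such as linear relations among many partitions, may allow smaller error.

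## 7 Related Work

Turbo [1] is the closest system, and it supplies our setting and our question. We know of no earlier query-release bound that adapts to unknown similarity among private partitions.

**Side information.** Public data can reduce the cost of query release [10, 11], as can a prediction of the workload [12]. In our setting the auxiliary data is private, and the useful part of it must be found. PMW for growing databases [13] serves queries on the whole database so far. Online factorization [8, 9] adapts to the structure of the queries, whereas Kindred adapts to relations among datasets. Unknown task similarity has been studied without privacy in multi-task learning [14, 15].

**Borrowed techniques.** The predict-and-verify loop comes from [2, 3, 16]. Charging a record only for fired tests that involve it is due to Kaplan, Mansour and Stemmer [6] and Cohen and Lyu [7]. Nikolov and Tang [8] extend this accounting to unequal, adaptively chosen charges, and Lemma 5 is a version of that idea.

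Splitting an estimate across scales follows the tree mechanism [17, 18] and the chaining mechanism [19]. The learner is a $p$-norm algorithm with a moving comparator [20], and the weight rule follows the specialists framework [21]. Our lower bounds for many queries are reductions to the fingerprinting bound of [4].

The new parts are the clustering algorithm, its analysis under adaptive queries, and the resulting characterization.

## 8 Conclusion

The $\sqrt{\log N}$ cost of private query release can be shared among similar partitions. The amount shared is determined by the number of partitions within each distance. One online cache attains this saving on all partitions at once, up to polylogarithmic factors, without being told the distances.

## A Theorems and proofs

### A.1 Notation

In §A.1–A.4 we assume (2), which implies $\sigma=1/(\alpha n)\le1$.

In every execution, each level has at most $LT$ nodes in total, and each node has at most $M_\ell+1$ misses. A panel at least doubles between phases, so forming a cluster takes at most $\tau$ phases. The number of tests is therefore at most $(kTnd)^{O(1)}$.

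Let $\mathcal G$ be the event that all noise values lie in $(-1,1)$. Each value falls outside with probability $e^{-\kappa}$. For large $c_0$, we get $\Pr[\mathcal G]\ge1-\min\{\beta,\delta/2\}$.

On $\mathcal G$, a test that fires has $f>-1$, and a test that does not fire has $f<1$. All arguments on $\mathcal G$ are deterministic, so they hold however the queries were chosen.

### A.2 Private Clustering

Throughout this subsection, assume $\mathcal G$. Membership "in round $t$" means membership after Algorithm 1 has run.

**Lemma 1 (Cluster shape).** A level-$\ell$ cluster formed in round $t$ contains every member of its pool within distance 7 of the seed. It has $|C^0|\ge2^\ell$ and $\rho_t$-diameter at most $F$. In every round $t'$ of its life, its members have $\rho_{t'}$-diameter at most $K$.

*Proof.* We claim that each phase starts with all members within $b$ of the seed, and with $b=9\log_2|W|$. This holds initially. A recruit has average distance less than $b+9$ from the panel, so it is within $2b+9$ of the seed. The next panel has size $2|W|^2$, which proves the claim. The final diameter is thus at most $2(18\log_2T+9)\le F$.

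A partition within 7 of the seed has average distance at most $b+7$ from the panel, so it is recruited when scanned. The last phase scans the whole remaining pool. The seed test fired, so $h_u<6$, and at least $2^\ell$ pool members were within distance 7.

In a later round, any two survivors satisfy $f_u,f_v<K/2$. The function $\min\{\rho_{t'},K\}$ obeys the triangle inequality. Averaging that inequality over $C^0$ gives $\min\{\rho_{t'}(u,v),K\}\le f_u+f_v<K$. ∎

**Lemma 2 (Few generations).** No partition ever joins a cluster of generation $L$. In particular, no partition leaves a level.

*Proof.* Fix a level, a partition $z$, and a radius $0\le b\le K/8-2$. Distances to $z$ are defined even before $z$ arrives. We first show:

(∗) If at least $3/4$ of $C^0$ is within $\rho_t$-distance $b$ of $z$, then none of those members has left $C$ by round $t$.

Distances only grow, so in every round up to $t$, each such member has $f_u\le2b+K/4\le K/2-4$. Eviction requires $f_u>K/2-2$. None of them is evicted, and so $C$ is not dissolved. This proves (∗).

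Let $S_g(b)$ be the set of partitions $u$ that join a generation-$g$ cluster in some round $t$ with $\rho_t(u,z)\le b$. The founding sets of generation $g$ are disjoint, and they cover $S_{g+1}(b)$.

Take one such set $C^0$ for which $Y=C^0\cap S_{g+1}(b)$ is nonempty. Let $t$ be the first round in which a member of $Y$ joins generation $g+1$. By monotonicity, all of $Y$ is within $b$ of $z$ in round $t$. One member of $Y$ has left $C$ by then, so (∗) gives $|Y|<\frac34|C^0|$.

When $C$ was formed, it had diameter at most $F$ and a member within $b$ of $z$. Hence $C^0\subseteq S_g(b+F)$. Summing over clusters gives

$$|S_{g+1}(b)|\le\tfrac34\,|S_g(b+F)| .$$

Apply this with $b=0,F,\dots,(L-2)F$, all of which are at most $K/8-2$. We obtain $|S_L(0)|\le(3/4)^{L-1}T<1$. If $z$ joined a cluster of generation $L$, it would belong to $S_L(0)$. ∎

Now fix an $(\alpha,\lambda)$-familiar partition $i$ and its list. Set $G_0=\{i\}$, and

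$$G_\ell=\{j_u:\ 2L2^\ell\le u<4L2^\ell\}\qquad(1\le\ell\le H).$$

These indices exist because $r_\ell\le1$. Every member of $G_{\ell+1}$ arrives no later than every member of $G_\ell$. Each $y\in G_\ell$ has a vector $\nu_y$ with $\|\nu_y\|_1\le r_\ell$ and $|q_t(D_y-D_i-\nu_y)|\le\alpha$ for all $t$. So $G_\ell$ always has level-$\ell$ diameter at most 4.

A *stay* at level $\ell$ consists of a node $C$, a founding member $y\in G_\ell$, and the interval of rounds in which $y\in C$. A stay always begins when its node is created. The root counts as one stay covering all rounds.

**Lemma 3 (Few switches).** For $1\le\ell\le H$, at most $2L$ stays cover all rounds in which $G_\ell$ has fully arrived.

*Proof.* After Algorithm 1, every pool has fewer than $2^\ell$ members of $G_\ell$. Otherwise any one of them had $h_u\le4$ when visited, and it would have left the pool as a seed.

There are $L$ pools and $|G_\ell|=2L2^\ell$. By Lemma 2, at least $|G_\ell|/2$ stays are therefore active in each of these rounds. There are at most $L|G_\ell|$ stays in total.

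At the first uncovered round, choose the active stay that ends last, and repeat. No stay is active at two of these choices, so there are at most $2L$ choices. ∎

**Lemma 4 (Slowly moving offsets).** Every stay of a node $C$ at level $\ell\le H+1$ has vectors $\mu^C_t$, one for each of its rounds, such that

$$|q_t(D_C-D_i-\mu_t^C)|\le(K+1)\alpha,\qquad\|\mu^C_t\|_1\le(K+1)r_\ell,\qquad\sum_t\|\mu^C_{t+1}-\mu^C_t\|_1\le2Kr_\ell .$$

Here $D_C$ uses the membership in round $t$.

*Proof.* At level 0, take $\mu_t=0$. For the root, take $\mu_t=-D_i$, whose norm is $1<r_{H+1}$.

Otherwise let $y$ be the member defining the stay. For $v\in C^0$, let $t_v$ be the last round of the stay in which $v\in C$. Lemma 1 gives $\rho_{t_v}(v,y)\le K$. So there is a vector $\omega_v$ with $\|\omega_v\|_1\le Kr_\ell$ and $|q_t(D_v-D_y-\omega_v)|\le K\alpha$ for all $t\le t_v$.

Let $\mu^C_t$ be $\nu_y$ plus the average of $\omega_v$ over the members in round $t$. The first two bounds follow. Removing one member, with $m$ members remaining, moves this average by at most $2Kr_\ell/m$. During the stay $m\ge|C^0|/2$, and there are at most $|C^0|/2$ removals. This gives the third bound. ∎

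### A.3 Privacy

**Lemma 5 (Only fired tests are charged).** Consider a bounded, adaptive sequence of tests, and neighbors $D,D'$. For a test of $f$, let $\eta=\kappa|f(D)-f(D')|$. Suppose that:

- always $\eta\le\epsilon/(20\ln(2/\delta))$;
- with probability at least $1-\delta/2$ on $D$, the sum $V$ of $\eta^2$ over fired tests is at most $V_0=\epsilon^2/(56\ln(2/\delta))$.

Then $\Pr_D[S]\le e^\epsilon\Pr_{D'}[S]+\delta$ for every set $S$ of transcripts.

*Proof.* Let $a=2\ln(2/\delta)/\epsilon$, so that $a\ge1$ and $a\eta\le0.1$. Condition on the past, and let $p$ be the probability that the next test fires on $D$. Let $1+\xi$ be the ratio of the outcome's probability on $D'$ to its probability on $D$, and put $Z=-\ln(1+\xi)$. Expectations are on $D$.

Laplace noise gives $|Z|\le\eta$, so $|\xi|\le2\eta$. Since $\mathbb E\xi=0$, we have $(1-p)|\xi_{\rm not}|=p|\xi_{\rm fire}|$. Therefore $\mathbb E\xi^2\le8p\eta^2$. Taylor's theorem for $(1+\xi)^{-a}$ gives

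$$\mathbb Ee^{aZ}\le1+a^2e^{(a+2)\eta}\,\mathbb E\xi^2\le1+11pa^2\eta^2 .$$

Multiplying the fired outcome's contribution by $e^{-14a^2\eta^2}$ lowers this expectation by at least

$$pe^{-0.1}\left(1-e^{-14a^2\eta^2}\right)\ge11pa^2\eta^2 .$$

So $\exp(a\sum Z-14a^2V)$ is a supermartingale. By Markov's inequality,

$$\Pr\left[\textstyle\sum Z>\epsilon,\ V\le V_0\right]\le e^{-a\epsilon+14a^2V_0}=\delta/2 .$$

The privacy loss $\sum Z$ thus exceeds $\epsilon$ with probability at most $\delta$, which implies the claim. ∎

**Theorem 6 (Privacy).** Under (2), Kindred is $(\epsilon,\delta)$-DP.

*Proof.* Fix the analyst's coins, and let $D,D'$ differ in partition $z$. The state of Kindred is a function of the test outcomes. Every tested function changes by at most $\sigma$ between $D$ and $D'$. By (2), the first hypothesis of Lemma 5 holds.

Now assume $\mathcal G$ in the run on $D$. Each fired test with a nonzero change belongs to a node that $z$ helps to found, as the following cases show. We sum the squared changes for one such node at level $\ell$.

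- *Seed.* The value $h_u$ depends only on distances from $u$ capped at 6. It can change only if $z$ is in the pool and $\rho_t(u,z)\le7$. If the test fires, Lemma 1 puts $z$ in the new cluster. This contributes at most $\sigma^2$.
- *Recruit.* Recruiting $z$ contributes at most $\sigma^2$. A phase with $z\in W$ contributes at most $2|W|^2(\sigma/|W|)^2=2\sigma^2$. There are at most $\tau$ phases.
- *Evict.* Evicting $z$ contributes at most $\sigma^2$. The other evictions contribute at most $|C^0|(\sigma/|C^0|)^2\le\sigma^2$.
- *Misses.* At most $2(M_\ell+1)$ tests fire. Each changes by at most $\sigma/|C|\le2\sigma/2^\ell$.

Partition $z$ founds at most $L$ nodes on each of at most $\tau+1$ levels. Since $R_\ell=O(\tau^3\lambda2^\ell)$, we have $M_\ell/4^\ell=O(\tau^2+\tau^7d\lambda^2/\alpha^2)$. Hence

$$V=O\left(\kappa^2\sigma^2\left(\tau^4+\tau^9d\lambda^2/\alpha^2\right)\right).$$

By (2), this is at most $V_0$ for large $c_1$, and Lemma 5 applies. ∎

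### A.4 Accuracy and convergence

**Lemma 7 (Learner).** Consider the first $U$ updates of a learner with radius $R$. Suppose that update $m$, made with sign $s$, query $q$ and current estimate $w$, satisfies $s\,q(\nu_m-w)\ge\alpha$. If $\|\nu_m\|_1\le R$ and $\sum_m\|\nu_{m+1}-\nu_m\|_1\le2R$, then $U\le37dR^2/\alpha^2$.

*Proof.* Let $\Phi=\frac12\|\theta\|_d^2-\langle\nu,\theta\rangle$, where $\nu$ is the current comparator. It starts at 0. It is always at least $-R^2/2$, because $|\langle\nu,\theta\rangle|\le R\|\theta\|_d$.

For $d\ge2$, smoothness of the $\ell_d$ norm [22] states that

$$\tfrac12\|\theta+x\|_d^2\le\tfrac12\|\theta\|_d^2+\langle w,x\rangle+\tfrac{d-1}{2}\|x\|_d^2 .$$

Since $\|q\|_d\le N^{1/d}\le e$, adding $x=s\alpha q/(e^2d)$ lowers $\Phi$ by at least $\alpha^2/(2e^2d)$. Rescaling cannot raise $\Phi$, because $\Phi$ is nondecreasing along rays beyond radius $R$. Changes of comparator raise $\Phi$ by at most $R\cdot2R$ in total.

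Thus $U\alpha^2/(2e^2d)\le5R^2/2$, and $5e^2<37$. ∎

**Theorem 8 (Accuracy and convergence).** Assume (2). For every database and every adaptive analyst, the following hold with probability at least $1-\beta$.

1. Every numerical answer to $q_t$ on a partition $j$ is within $A_0=O(\tau^3\alpha)$ of $q_t(D_j)$.
2. Every partition that is $(\alpha,\lambda)$-familiar for the realized queries receives a numerical answer in every round from its arrival onward.

*Proof.* Assume $\mathcal G$. A node at level $\ell$ outputs $a$ only when neither test fires, which gives $|q_t(D_C)-a|\le A_\ell$. The root satisfies this bound too. This proves part 1.

For part 2, fix a familiar partition $i$. We show by downward induction on $\ell$ that a node outputs a number in every round of each of its stays. This is true of the root, and at level 0 it is the claim.

Take a stay of a node $C$ at level $\ell\le H$. If $\ell<H$, all of $G_{\ell+1}$ has arrived when this stay begins, so Lemma 3 covers it with at most $2L$ stays at level $\ell+1$. If $\ell=H$, the root covers it.

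Let $P$ be the node of one covering stay, and let $I$ be the intersection of the two stays. By induction, $P$ is a parent throughout $I$. Both stays begin when their nodes are created. Hence the weight and learner that $C$ keeps for $P$ are untouched before $I$.

For $t\in I$, put $\nu_t=\mu^C_t-\mu^P_t$. By Lemma 4 and $r_{\ell+1}=2r_\ell$, these vectors have norm at most $R_\ell$ and total movement at most $2R_\ell$. Moreover,

$$|q_t(D_C)-a_P-q_t(\nu_t)|\le2(K+1)\alpha+A_{\ell+1}=A_\ell-3\alpha .$$

Suppose a miss with sign $s$ updates the learner for $P$. Then

$$s\big(q_t(D_C)-a_P-q_t(w_P)\big)\ge s\big(q_t(D_C)-a\big)>A_\ell-2\alpha .$$

Subtracting gives $s\,q_t(\nu_t-w_P)>\alpha$. By Lemma 7, this learner receives some number $u\le U_\ell$ of updates during $I$.

Since $a$ is a weighted median, the halved parents carry at least half of the parents' weight. The total weight therefore never increases. Counting every node that ever exists at level $\ell+1$, it starts at no more than $LT$.

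If $C$ has $m$ misses during $I$, the weight of $P$ is $(3/2)^{m-u}2^{-u}\le LT$. Hence $m\le3(U_\ell+\ln(LT))$. Summing over the covering stays, $C$ has at most $M_\ell$ misses during its stay. So it is not retired, and it always has a parent. ∎

### A.5 Removing the parameters

**Theorem 9 (Main upper bound).** There is an $(\epsilon,\delta)$-DP cache, running in time $\operatorname{poly}(N,T,k,n)$, with the following property. For every database and every adaptive analyst, with probability at least $1-\beta$, simultaneously for all $i,\alpha_0,\lambda_0$: if partition $i$ is $(\alpha_0,\lambda_0)$-familiar, then all its answers have error

$$\tilde O\left(\alpha_0+\sqrt{\lambda_0\Gamma}+\frac{\kappa\ln(1/\delta)}{\epsilon n}\right).$$

*Proof.* Split $\epsilon,\delta,\beta$ equally among the $O(\log n)$ powers of two $\alpha\in[1/n,1]$. For each $\alpha$, run Kindred with the largest $\lambda\in[1/T,1]$ that satisfies (2) for its share, if there is one. Answer from the copy with the smallest $\alpha$ that returns a number, or answer 0 if none does. Clip the answer to $[0,1]$. Privacy follows from Theorem 6 and basic composition.

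Some power of two $\alpha\ge\alpha_0$ within the displayed bound satisfies (2) with $\lambda=\lambda_0$. If this $\alpha$ exceeds 1, the claim is trivial. Otherwise its copy uses some $\lambda\ge\lambda_0$, so it always answers on $i$. Theorem 8 bounds the error of this copy, and of every copy with smaller $\alpha$, by $O(\tau^3\alpha)$. ∎

**Theorem 10 (Sampled data).** Let the partitions be independent samples from $p_1,\dots,p_T$, and let the queries be independent of the samples. With probability at least $1-2\beta$, the cache of Theorem 9 satisfies the following for every $i$. Errors may be measured against $D_i$ or against $p_i$.

1. In a static database, the error is bounded by (1).
2. In a stream, suppose that $i$ has a list of $\lceil1/\lambda\rceil$ partitions, ordered as in the definition of familiarity, with $\|p_{j_u}-p_i\|_1\le\lambda u$. Then (1) holds with $\sqrt{\lambda\Gamma}$ in place of $E_i$.

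*Proof.* By Hoeffding's inequality, with probability at least $1-\beta$ we have $|q_t(D_j-p_j)|\le\zeta=\sqrt{\kappa/n}$ for all $t$ and $j$. For part 2, take $\nu_u=p_{j_u}-p_i$ and $\alpha_0=2\zeta$ in Theorem 9.

For part 1, we may assume $E_i<1$. Let $\lambda_0=E_i^2/\Gamma\le1$. The definition of $E_i$ gives $B_i(r)\ge r/\lambda_0$ for all $r\in(E_i,1]$. Taking $r=1$ shows $T\ge\lceil1/\lambda_0\rceil$.

List the partitions by increasing distance from $p_i$, starting with $i$. Let $u<1/\lambda_0$. Every $r$ with $\max\{E_i,\lambda_0u\}<r\le1$ has $B_i(r)>u$, so

$$\|p_{j_u}-p_i\|_1\le\max\{E_i,\lambda_0u\}.$$

Take $\nu_u=p_{j_u}-p_i$ if this vector has norm at most $\lambda_0u$, and $\nu_u=0$ otherwise. Then $i$ is $(E_i+2\zeta,\lambda_0)$-familiar, and Theorem 9 applies. ∎

**Corollary 11 (Adaptive generalization).** Let the partitions be independent samples, and let the analyst be adaptive but see the data only through the cache. Kindred can be configured so that, with probability at least $1-2\beta$, it has error $O(\tau^3\alpha)$ against both $D_i$ and $p_i$ on every partition with a list as in Theorem 10(2), provided

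$$n\ge\left(\alpha^{-2}+\lambda\sqrt d\,\alpha^{-3}\right)\operatorname{polylog}\big(kTd/(\alpha\beta)\big).$$

*Proof.* We use the following result of [23]. Let $\epsilon<1/3$, $\delta<\epsilon/4$ and $n\ge\epsilon^{-2}\log(4\epsilon/\delta)$. A linear query produced by an $(\epsilon,\delta)$-DP algorithm from $D\sim p^n$ has $|q(D-p)|\ge18\epsilon$ with probability at most $\delta/\epsilon$.

Take $\epsilon=\alpha/36$ and $\delta=\beta\epsilon/(kT)$. The bound on $n$ gives both this sample-size condition and (2). Given the other partitions, $q_t$ is a DP function of $D_j$. A union bound gives $|q_t(D_j-p_j)|\le\alpha/2$ for all $t,j$, with probability at least $1-\beta$. The partitions in question are then $(\alpha,\lambda)$-familiar, and Theorem 8 applies. ∎

### A.6 Lower bounds

Here errors are measured against the distributions. For a fixed workload, errors against the samples differ from these by $O(\sqrt{\kappa/n})$ with high probability.

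Call $(Q,\gamma,m)$ *hard* if no $(\epsilon,\delta)$-DP algorithm answers all queries in $Q$ within $\gamma$, with probability at least $2/3$, on every database of $m$ records.

We use the following case of the subsampling lemma of [24]. Let $\epsilon\le1$, and take an $(\epsilon,\delta)$-DP algorithm on $m$ records. Running it on $m$ records drawn with replacement from a database of size $12m$ is also $(\epsilon,\delta)$-DP.

**Theorem 12 (Every configuration).** Fix any $p_1,\dots,p_T$, a partition $i$, and $r\in(0,1]$. Let $m=\lceil10rnB_i(r)\rceil$, and suppose that $(Q,\gamma,12m)$ is hard. Then for every $(\epsilon,\delta)$-DP mechanism there is a family $p'$ satisfying

$$\|p'_j-p'_{j'}\|_1\le2\|p_j-p_{j'}\|_1\quad\text{for all }j,j'$$

on which, with probability greater than $1/4$, the mechanism errs by more than $\gamma r/2$ on $q(p_i')$ for some $q\in Q$.

*Proof.* Suppose some mechanism violates this. Set $w_j=\frac12\max\{0,r-\|p_j-p_i\|_1\}$, so that $w_i=r/2$. Given a database of $12m$ records with histogram $h$, define

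$$p'_j=(1-w_j)p_j+w_jh .$$

Then $\|p'_j-p'_{j'}\|_1\le\|p_j-p_{j'}\|_1+2|w_j-w_{j'}|\le2\|p_j-p_{j'}\|_1$.

Draw $m$ records from the database with replacement. Generate the partitions from $p'$, using a new drawn record whenever a sample from $h$ is needed. The expected number needed is at most $rnB_i(r)/2$. It exceeds $m$ with probability at most $1/20$, and in that case we abort.

Otherwise run the mechanism. Convert its answer $a_q$ on partition $i$ into $(a_q-(1-w_i)q(p_i))/w_i$. With probability at least $3/4-1/20>2/3$, all these values are within $\gamma$ of $q(h)$.

Each drawn record is used at most once, so the subsampling lemma makes the whole procedure $(\epsilon,\delta)$-DP. This contradicts hardness. ∎

Bun, Ullman and Vadhan [4, Theorem 1.2 and Lemma 2.6] prove the following. Let $\gamma$ be at most a small constant $\gamma_0$, let $N\ge\gamma^{-6}$ be a power of two, and let $\gamma^{-2}\log_2N\le k\le\operatorname{poly}(N)$. There is a workload $Q$ of $k$ queries for which $(Q,\gamma,m)$ is hard whenever $\delta=o(1/m)$ and

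$$m<\frac{\sqrt d\,\ln k}{\epsilon\gamma^2\operatorname{polylog}(d,1/\gamma)} .$$

**Corollary 13 (Optimality).** Let $\delta=(nT)^{-2}$, with $nT$ large and $\beta$ constant. Let $N\ge(nT)^c$ be a power of two and let $d(nT)^c\le k\le\operatorname{poly}(N)$, for a large absolute constant $c$. For every $p$ and $i$ with $E_i>1/n$, some workload of $k$ queries forces error at least $E_i/\operatorname{polylog}(n,T,d)$, in the sense of Theorem 12.

*Proof.* Here $\kappa=O(\ln k)$ and $\ln(1/\delta)=O(\ln(nT))$. For $\gamma\in[1/(nT),\gamma_0]$, the cited result gives hardness for all sizes $O(nT)$ below $n\Gamma'/\gamma^2$, where $\Gamma'=\Gamma/\operatorname{polylog}(n,T,d)$.

Choose $r\ge1/n$ that attains at least half of the supremum defining $E_i$. Set

$$\gamma=\min\left\{\gamma_0,\ \sqrt{\Gamma'/(150\,rB_i(r))}\right\},$$

which lies in the stated range. Then $12m\le132\,rnB_i(r)<n\Gamma'/\gamma^2$. Theorem 12 gives error

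$$\frac{\gamma r}{2}=\Omega\left(\min\left\{r,\sqrt{r\Gamma'/B_i(r)}\right\}\right).\qquad∎$$

**Proposition 14 (The additive terms).** There are two families, in each of which partition $i$ shares its distribution with at least $\lfloor(T-1)/2\rfloor$ others, with the following property. On one of them, any given $(\epsilon,\delta)$-DP mechanism has error

$$\Omega\left(\min\left\{1,\ \frac1{\sqrt n}+\frac1{(\epsilon+\delta)n}\right\}\right)$$

on a single query, with probability at least $1/3$.

*Proof.* Split the other partitions evenly between Bernoulli$(1/2)$ and Bernoulli$(1/2+\eta)$. Give $i$ one of these two distributions.

The two laws of $D_i$ are within $O(\eta\sqrt n)$ in total variation. They can also be coupled to differ in $\eta n$ records on average, so the output laws are within $\eta n(2\epsilon+\delta)$. When $\eta$ is a small constant times the stated bound, the output laws are within $1/3$. Error below $\eta/2$ with probability above $2/3$ on both families is then impossible. ∎

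**Proposition 15 (Precomputed warm starts fail).** Let $(Q,\gamma,12n)$ be hard over the domain $\mathbb Z_{N'}$. Let $\mathcal X=[J]\times\mathbb Z_{N'}$ with $J\ge10^4(nT)^2$, and let $\delta\le1/(100nT)$.

Suppose a cache sees $D_1,\dots,D_{T-1}$ only through an $(\epsilon,\delta)$-DP summary computed without the workload. Suppose also that it is $(\epsilon,\delta)$-DP in $D_T$ for each value of the summary. Then for some workload of $|Q|$ queries and some distribution shared by all partitions, its error exceeds $\gamma$ with probability greater than $1/4$.

*Proof.* Suppose not. Let $h$ be any distribution on $\mathbb Z_{N'}$, and draw independent uniform shifts $\pi_1,\dots,\pi_J$. Let $p$ be the law of $(u,y+\pi_u)$, where the *tag* $u$ is uniform and $y\sim h$. For $q\in Q$, ask the query $\tilde q(u,z)=q(z-\pi_u)$. Then $\tilde q(p)=q(h)$.

We claim that replacing the older records by uniform elements of $\mathcal X$ changes the joint law of $\pi$ and the summary by at most $1/20$ in total variation. Replace the records one at a time. At each step, condition on the other older records and on the shifts of their tags. The remaining shifts are still independent and uniform.

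Let $W_x$ be the law of the summary when the record being replaced equals $x$, and fix one such law $W_0$. By privacy, the measure $\min\{W_x,eW_0\}$ has mass at least $1-\delta$. Its density $\phi_x$ with respect to $W_0$ is at most $e$.

At each point, $\mathbb E_{x\sim p}\phi_x$ is an average of $J$ terms in $[0,e]$, one per tag. Apart from at most $nT$ conditioned tags, these terms are independent, and each has mean equal to the corresponding term for uniform $x$. One replacement therefore costs at most

$$2\delta+enT/J+e/\sqrt J$$

in expected $\ell_1$ distance. Summing over fewer than $nT$ replacements proves the claim.

Given $n$ samples from $h$, we can now draw $\pi$ and the tags ourselves, compute a summary of uniform data, and run the cache. This is $(\epsilon,\delta)$-DP, and it estimates every $q(h)$ within $\gamma$ with probability at least $0.7$. The subsampling lemma then contradicts hardness. ∎
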